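\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Be}{\mathrm{Beta}}

\begin{document}
\title{\textbf{On the Optimal Rate of Finite Approximations of the Beta Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The beta process is often replaced by a random measure with $n$ i.i.d.\ atoms. In this paper, we determine the best rate of convergence of such approximations in the Wasserstein distance built on the uniform norm of the sample paths. The rate is exactly $1/n$, and the approximation of Paisley \& Carin (2009) attains it. The rate remains $1/n$ for the three-parameter beta process with any discount $\sigma<1$, where it is attained by an explicit mixture of beta distributions. By contrast, every truncation to $n$ atoms has error at least of order $n^{1-1/\sigma}$. We also derive an almost sure approximation of the beta process with error $O(1/n)$.
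\end{abstract}

\section{Introduction}

Hjort (1990) designed the beta process as a prior for cumulative hazards. It became a standard tool in latent feature models after Thibaux \& Jordan (2007) identified it as the mixing measure of the Indian buffet process. A three-parameter version, whose discount $\sigma\in[0,1)$ produces power laws, was studied by Teh \& G\"or\"ur (2009) and Broderick et al.\ (2012). In computations, the process is commonly replaced by a sum of $n$ atoms with i.i.d.\ weights.

For $\sigma=0$, Paisley \& Carin (2009) proposed beta distributed weights, and Al Labadi \& Zarepour (2014) proved convergence in distribution; see also Paisley \& Jordan (2016). Lee et al.\ (2016), Lee et al.\ (2023) and Nguyen et al.\ (2024) extended this limit theorem to power-law processes, without a rate. Rates are known for two related problems. For $\sigma=0$, Nguyen et al.\ (2024) bounded the total variation error in the law of $N$ observations by $1/n$ times logarithmic factors in $n$ and $N$, and gave a lower bound of order $1/n$ for their approximation. For truncated series, whose weights are dependent, the error was analyzed by Campbell et al.\ (2019) and Lee et al.\ (2023). When $\sigma>0$, the mass discarded by the best truncation is of order $n^{1-1/\sigma}$, which decays arbitrarily slowly as $\sigma$ approaches one.

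Our first goal is to find the optimal rate of i.i.d.\ approximations for the random measure itself. We prove that the expected uniform distance between the sample paths can be made $O(1/n)$ for every $\sigma<1$, and that no i.i.d.\ scheme does better. The upper bound holds for a general class of completely random measures. To our knowledge, no earlier result gives this rate for power-law processes. The difficulty lies in the fixed number of atoms. A Poisson count with mean $n$ differs from $n$ by about $\sqrt n$, and we must show that this affects the law of the path only at order $1/n$.

Our second goal concerns sampling. We give explicit weights that attain the optimal rate and, being mixtures of beta distributions, remain conditionally conjugate to Bernoulli observations. For $\sigma=0$, we also improve the almost sure approximation of Al Labadi \& Zarepour (2014).

Several ingredients come from earlier work. The Gaussian approximation of small jumps was studied by Asmussen \& Rosi\'nski (2001) and quantified through couplings by Dereich (2011) and Fournier (2011). Moment matching compound Poisson approximations appear in Tankov (2010), and Arbel \& Pr\"unster (2017) use moments to choose a truncation level. We work in a convolution algebra, as in Le Cam (1960), and our interpolation formula is a form of the generator method of Barbour (1988). The dyadic summation imitates Bernstein's proof of the inverse theorem of approximation theory (DeVore \& Lorentz, 1993). The step that joins these ideas is an inequality for compound Poisson semigroups, Proposition \ref{bern}, which we have not seen elsewhere.

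Section 2 introduces the processes and the distances. Section 3 proves the upper and lower bounds. Section 4 presents the two sampling algorithms, Section 5 compares the rates with those of other methods, and Section 6 concludes. Two auxiliary propositions are proved in the appendices.

\section{The Beta Process and Distances Between Random Measures}

Fix a continuous probability distribution $H$ on $\R$. A \emph{jump measure} is a $\sigma$-finite measure $\lambda$ on $[0,\infty)$ with $m_1(\lambda)<\infty$, where $m_j(\lambda)=\int s^j\lambda(ds)$. We write $P_\lambda$ for the law of $\sum_i s_i\delta_{\omega_i}$, where $(s_i,\omega_i)$ are the points of a Poisson process with mean measure $\lambda\times H$. The three-parameter beta process, with $\gamma>0$, $0\le\sigma<1$ and $c>-\sigma$, has law $P_\rho$ with
\begin{equation}\label{rho}
\rho(ds)=\frac{\gamma\,\Gamma(1+c)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}\,s^{-1-\sigma}(1-s)^{c+\sigma-1}ds,\qquad 0<s<1.
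\end{equation}
The case $\sigma=0$ is the beta process $BP(c,B_0)$ with $B_0=\gamma H$.

For a general jump measure $\rho$ on $(0,\infty)$, put
\[
\mu(x)=\rho((x,\infty)),\qquad M_j(x)=\int_{(0,x]}s^j\rho(ds),\qquad K(x)=\mu(x)+\frac{M_1(x)^2}{M_2(x)},
\]
with $0/0=0$. We will assume that, for some $A\ge1$ and $1/2<\beta<1$,
\begin{equation}\label{reg}
K(x)\le Ax^{-\beta},\qquad 0<x\le1.
\end{equation}
If $\rho$ has a density comparable to $s^{-1-\sigma}$ near zero, then $M_j(x)$ is comparable to $x^{j-\sigma}$ on $(0,1]$, and (\ref{reg}) holds for any $\beta\in(\max(\sigma,1/2),1)$. This covers (\ref{rho}), as well as the gamma and generalized gamma processes with finite mean.

Let $\mathbb M$ be the Polish space of finite measures on $\R$ with the weak topology. For a signed measure $\xi$ on $\R$, let $\|\xi\|_\infty=\sup_t|\xi((-\infty,t])|$ and let $\|\xi\|_1$ be its total variation. For random measures $B$ and $B'$, or their laws, define
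\[
d_U(B,B')=\inf E\|B-B'\|_\infty,\qquad d_V(B,B')=\inf E\|B-B'\|_1,
\]
where the infima run over all couplings. Then $d_U\le d_V$, and convergence in $d_U$ implies convergence in distribution.

Finite signed measures on $\mathbb M$ form a commutative Banach algebra under convolution, with the total variation norm $\|\cdot\|$. We write convolution as a product and denote the unit by $I$. Let $\|\alpha\|_U\in[0,\infty]$ be the supremum of $|\int h\,d\alpha|$ over bounded Borel functions $h$ that are $1$-Lipschitz for $\|\cdot\|_\infty$. Define $\|\alpha\|_V$ in the same way from $\|\cdot\|_1$, so that $\|\alpha\|_U\le\|\alpha\|_V$. Both ground metrics are lower semicontinuous, being suprema of weakly continuous functions. The Kantorovich--Rubinstein theorem, which holds for lower semicontinuous metrics on a Polish space (Villani, 2003, Theorem 1.14), therefore gives $d_U(P,Q)=\|P-Q\|_U$ and $d_V(P,Q)=\|P-Q\|_V$. Translates of Lipschitz functions are Lipschitz, so
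\begin{equation}\label{module}
\|\alpha\alpha'\|_U\le\|\alpha\|_U\|\alpha'\|,\qquad \|\alpha\alpha'\|_V\le\|\alpha\|_V\|\alpha'\|.
\end{equation}
We use (\ref{module}) repeatedly, in particular to discard factors that are probability measures.

Suppose that the jump measure $\lambda$ has finite total mass $\ell$, and let $G$ be the law of $s\delta_\omega$ when $(s,\omega)\sim(\lambda/\ell)\times H$. We call $\Psi=\ell(G-I)$ the \emph{generator} of $\lambda$. Then $e^{\tau\Psi}=P_{\tau\lambda}$ for $\tau\ge0$, and
\begin{gather}
\|\Psi\|_U\le m_1(\lambda),\qquad \|\Psi e^{\tau\Psi}\|\le\sqrt{\ell/\tau},\label{basic}\\
\|\Psi^2\|_V\le2\iint\min(s,s')\,\lambda(ds)\lambda(ds')=2\int_0^\infty\lambda((y,\infty))^2dy.\label{square}
\end{gather}
The first bound is immediate. For the second, write $e^{\tau\Psi}=\sum_kP(N=k)G^k$ with $N\sim\mathrm{Poisson}(\tau\ell)$. Differentiating in $\tau$ gives $\|\Psi e^{\tau\Psi}\|\le E|N/\tau-\ell|\le\sqrt{\ell/\tau}$. The third holds because a $1$-Lipschitz function satisfies
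$|h(s\delta_\omega+s'\delta_{\omega'})-h(s\delta_\omega)-h(s'\delta_{\omega'})+h(0)|\le2\min(s,s')$.

Finally, for two jump measures, let
\[
\Delta_q(\lambda,\lambda')=\Big(\int s^q\,|\lambda-\lambda'|(ds)\Big)^{1/q}.
\]
We say that $\lambda$ and $\lambda'$ are \emph{$q$-matched} if either $q=1$, or $q\ge4$ is even, $\Delta_q(\lambda,\lambda')<\infty$ and $\int s^j(\lambda-\lambda')(ds)=0$ for $j=1,2$.

\section{Finite Dimensional Approximation of the Beta Process}

In this section, we consider approximations of the form
\begin{equation}\label{Bn}
B_n=\sum_{i=1}^np_i\delta_{\omega_i},\qquad p_i\overset{i.i.d.}\sim F,\qquad \omega_i\overset{i.i.d.}\sim H,
\end{equation}
where the weights are independent of the locations and $F$, which may depend on $n$, has a finite mean. Our main result bounds the error for a general $F$.

\begin{theorem}\label{main}
Let $\rho$ satisfy (\ref{reg}) and let $B\sim P_\rho$. If $nF$ and $\rho$ are $q$-matched, then
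\[
d_U(B_n,B)\le C\Big(\frac1n+\Delta_q(nF,\rho)\Big),
\]
where $C$ depends only on $A$, $\beta$, $q$ and $m_1(\rho)$. Moreover, for every $n\ge A$ there is an $F$ for which $d_U(B_n,B)\le C/n$, with $C$ depending only on $A$, $\beta$ and $m_1(\rho)$.
\end{theorem}

\begin{proof}
The proof has four parts. Write $\Delta=\Delta_q(nF,\rho)$ and let $\Psi$ be the generator of $nF$. The value of $C$ may change from line to line.

\medskip\noindent\textbf{Part I:} We compare $B_n$, whose law is $(I+\Psi/n)^n$, with $P_{nF}=e^\Psi$. Since
\[
\frac d{dt}\Big[(I+t\Psi/n)^ne^{(1-t)\Psi}\Big]=-\frac tn\,(I+t\Psi/n)^{n-1}\Psi^2e^{(1-t)\Psi},
\]
and $I+t\Psi/n$ is a probability measure for $0\le t\le1$, integration gives
\begin{equation}\label{interp}
d_U(B_n,P_{nF})\le\frac1n\int_0^1(1-\tau)\,\|\Psi^2e^{\tau\Psi}\|_U\,d\tau.
\end{equation}
The same inequality holds with $V$ in place of $U$.

\medskip\noindent\textbf{Part II:} We approximate $\rho$ at each scale $0<x\le1$. Let
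\[
\rho_x=\rho|_{(x,\infty)}+\frac{M_1(x)^2}{M_2(x)}\,\delta_{M_2(x)/M_1(x)},
\]
omitting the last term if $M_1(x)=0$. The measure $\rho_x$ has total mass $K(x)$, and $\rho_x-\rho$ has zero first and second moments. Since $M_2(x)\le xM_1(x)$, the added atom lies in $(0,x]$, and $M_1(x)\le xK(x)\le Ax^{1-\beta}$. Fix an even $r\ge4$ such that
\[
\eta=1/\beta-1/r>1.
\]
Then $\rho_x$ and $\rho$ are $r$-matched, and
\begin{equation}\label{Dr}
\Delta_r(\rho_x,\rho)^r\le2x^{r-1}M_1(x)\le2Ax^{r-\beta}.
\end{equation}

\medskip\noindent\textbf{Part III:} We show that, for $1/n\le\tau\le1$,
\begin{equation}\label{key}
\|\Psi^2e^{\tau\Psi}\|_U\le C\tau^{1/\beta-2}+Cn\Delta\,\tau^{1/q-1}.
\end{equation}
Fix $\tau$. For $j\ge0$, let $x_j=(\tau2^{-j})^{1/\beta}$, let $\Psi_j$ be the generator of $\rho_{x_j}$, and put $\alpha_j=\Psi_j^2e^{\tau\Psi_j}$. By (\ref{reg}), the mass of $\rho_{x_j}$ is at most $K_j=A2^j/\tau$, and $K_j\tau\ge1$. By (\ref{Dr}) and Proposition \ref{coup} (Appendix A),
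\begin{equation}\label{level}
\sup_{0<t\le\tau}\|e^{t\Psi_j}-P_{t\rho}\|_U\le C\tau^{1/r}x_j^{1-\beta/r}=C\tau^{1/\beta}2^{-j\eta}.
\end{equation}
Apply Proposition \ref{bern} (Appendix B) to $\Psi_{j+1}$ and $\Psi_j$, with $K=K_{j+1}$. By (\ref{level}) and the triangle inequality,
\begin{equation}\label{step}
\|\alpha_{j+1}-\alpha_j\|_U\le C\,\frac{K_{j+1}}{\tau}\,\tau^{1/\beta}2^{-j\eta}\le C\tau^{1/\beta-2}\,2^{-j(\eta-1)}.
\end{equation}
For the first term of the sequence, we use (\ref{square}) and split the integral at $x_0$ and $1$. Since $\beta>1/2$,
\begin{equation}\label{first}
\|\alpha_0\|_U\le2x_0K_0^2+2A^2\int_{x_0}^1y^{-2\beta}dy+2\mu(1)m_1(\rho)\le C\tau^{1/\beta-2}.
\end{equation}
Now let $J\ge0$ be the least integer with $2^J\ge n\tau$, so that $n\le K_J\le2An$. Proposition \ref{coup} gives $\|e^{t\Psi}-P_{t\rho}\|_U\le C\tau^{1/q}\Delta$ for $t\le\tau$. Combining this with (\ref{level}) and applying Proposition \ref{bern} to $\Psi$ and $\Psi_J$, with $K=K_J$, we get
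\begin{equation}\label{last}
\|\Psi^2e^{\tau\Psi}-\alpha_J\|_U\le C\,\frac{K_J}\tau\big(\tau^{1/\beta}2^{-J\eta}+\tau^{1/q}\Delta\big)\le C\tau^{1/\beta-2}+Cn\Delta\,\tau^{1/q-1}.
\end{equation}
The bounds (\ref{step}) are summable because $\eta>1$. Adding them to (\ref{first}) and (\ref{last}) proves (\ref{key}).

\medskip\noindent\textbf{Part IV:} Since $\beta<1$, the right side of (\ref{key}) has integral at most $C+Cn\Delta$ over $(0,1)$. For small $\tau$, (\ref{basic}) gives
\[
\int_0^{1/n}\|\Psi^2e^{\tau\Psi}\|_U\,d\tau\le m_1(nF)\int_0^{1/n}\sqrt{n/\tau}\,d\tau=2m_1(nF)\le2m_1(\rho)+2\Delta.
\]
Hence (\ref{interp}) yields $d_U(B_n,P_{nF})\le C(1/n+\Delta)$. Also $d_U(P_{nF},P_\rho)\le C\Delta$ by Proposition \ref{coup}. This proves the first assertion.

For the second, take $x=(A/n)^{1/\beta}$, so that $K(x)\le n$, and let $F=\rho_x/n+(1-K(x)/n)\delta_0$. Then $nF$ and $\rho$ are $r$-matched, and (\ref{Dr}) gives $\Delta_r(nF,\rho)\le Cn^{-\eta}\le C/n$.
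\end{proof}

The next theorem shows that the term $1/n$ cannot be improved, even if the weights are allowed to depend on the locations.

\begin{theorem}\label{lower}
Let $B\sim P_\rho$, where $m_1(\rho)>0$, and put $z=\exp\{-\frac12\int(1-e^{-s})\rho(ds)\}$. Let $B_n=\sum_{i=1}^np_i\delta_{\omega_i}$, where the pairs $(p_i,\omega_i)$ are i.i.d.\ with any law on $[0,\infty)\times\R$. Then
\[
d_U(B_n,B)\ge\frac{z^2(1-z)^2}{48\,n}.
\]
\end{theorem}

\begin{proof}
Split $\R$ into half-lines $A_1$ and $A_2$ with $H(A_j)=1/2$, and let $A_3=\R$. The functions $h_j(\xi)=e^{-\xi(A_j)}$ are $2$-Lipschitz for $\|\cdot\|_\infty$, and their expectations under $P_\rho$ are $z$, $z$ and $z^2$. Thus the numbers $z_j=Eh_j(B_n)$ differ from these values by at most $\epsilon=2d_U(B_n,B)$. In particular, $z_1z_2-z_3\le3\epsilon$.

With $a_j=E[(1-e^{-p_1})1\{\omega_1\in A_j\}]$, we have $z_j=(1-a_j)^n$ and $a_3=a_1+a_2$. Since $na_j\ge1-z_j$,
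\[
z_1z_2-z_3=(1-a_3+a_1a_2)^n-(1-a_3)^n\ge na_1a_2z_3\ge\frac{(1-z_1)(1-z_2)z_3}{n}.
\]
If $\epsilon\le\frac12\min(z^2,1-z)$, it follows that $3\epsilon\ge z^2(1-z)^2/(8n)$, as required. Otherwise $d_U(B_n,B)>\frac14\min(z^2,1-z)$, which also implies the claim.
\end{proof}

For the approximation of Paisley \& Carin (2009), the upper bound holds in the stronger distance $d_V$, with an explicit constant. The following result sharpens Theorem 2 of Al Labadi \& Zarepour (2014).

\begin{theorem}\label{PC}
Let $B\sim BP(c,\gamma H)$ and $n>\gamma$. Let $B_n$ be given by (\ref{Bn}) with $F=\Be(c\gamma/n,\,c(1-\gamma/n))$. Then, with $z$ as in Theorem \ref{lower},
\[
\frac{z^2(1-z)^2}{48\,n}\le d_U(B_n,B)\le d_V(B_n,B)\le\frac{4(c+1)\gamma^2}{n}.
\]
\end{theorem}

\begin{proof}
Only the last inequality is left to prove. Both measures have mean total mass $\gamma$, so $d_V(B_n,B)\le2\gamma$. We may therefore assume $n\ge2\gamma$, that is, $a=c\gamma/n\le c/2$.

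Let $f_u$ be the $\Be(1+u,c-u)$ density. Then $s\,nF(ds)=\gamma f_a(s)ds$ and $s\rho(ds)=\gamma f_0(s)ds$. For $0\le u\le c/2$, the Fisher information of this family is
\[
\sum_{k\ge0}\big\{(1+u+k)^{-2}+(c-u+k)^{-2}\big\}\le2+2/c+4/c^2\le(2+2/c)^2.
\]
By the Cauchy--Schwarz inequality, $\int|\partial_uf_u|\le2+2/c$. So Proposition \ref{coup} gives
\[
d_V(P_{nF},P_\rho)\le\gamma\int|f_a-f_0|\le\gamma a(2+2/c)=2(c+1)\gamma^2/n.
\]
Next, let $S$ and $S'$ be independent with density $f_a$. By (\ref{square}) and the $d_V$ version of (\ref{interp}),
\[
d_V(B_n,P_{nF})\le\frac{\gamma^2}n\,E\frac1{\max(S,S')}.
\]
The ratio $f_a/f_0$ is increasing, so $P(S\le y)\le1-(1-y)^c\le(c+1)y$. The last expectation is thus at most $1+\int_0^1\min\{y^{-2},(c+1)^2\}dy=2(c+1)$. Adding the two bounds finishes the proof.
\end{proof}

\section{New Algorithms to Generate the Beta Process}

We first construct optimal weights for the three-parameter process (\ref{rho}). Put
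\[
\gamma_j=\gamma\,\frac{\Gamma(1+c)\Gamma(c+\sigma+j)}{\Gamma(c+\sigma)\Gamma(1+c+j)},\qquad S_k=\sum_{j=0}^{k-1}\gamma_j,\qquad v_k=\frac{1-\sigma}{1+c+k},\qquad L_k=S_k+\frac{2\gamma_k}{v_k}.
\]
The sequence $\gamma_j$ decreases from $\gamma_0=\gamma$ and is asymptotic to a constant times $j^{\sigma-1}$. Hence $L_k\to\infty$. For $n\ge L_0$, choose $k\ge0$ with $L_k\le n<L_{k+1}$, and set
\[
u=\frac{\gamma_k}{n-S_k},\qquad b=\frac{1-v_k}{v_k-u}.
\]
Since $0<u\le v_k/2$ and $v_k<1$, we have $b>0$. Define
\begin{equation}\label{mix}
F=\sum_{j=0}^{k-1}\frac{\gamma_j}n\,\Be(1-\sigma,\,c+\sigma+j)+\Big(1-\frac{S_k}n\Big)\Be\big(bu,\,b(1-u)\big).
\end{equation}
The first $k$ components come from the size-biased decomposition of the process (Thibaux \& Jordan, 2007; Teh \& G\"or\"ur, 2009). The last one restores the mean and the variance of the omitted part.

\begin{theorem}\label{mixture}
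Let $B$ be a three-parameter beta process with any $\sigma\in[0,1)$, and let $B_n$ be given by (\ref{Bn}) and (\ref{mix}). There are positive constants $C_1$ and $C_2$, depending only on $\gamma$, $c$ and $\sigma$, such that for all $n\ge L_0$,
\[
C_1/n\le d_U(B_n,B)\le C_2/n.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{lower}. For the upper bound, note that $s(1-s)^j\rho(ds)$ is $\gamma_j$ times the $\Be(1-\sigma,c+\sigma+j)$ distribution. The identity $1=\sum_{j<k}s(1-s)^j+(1-s)^k$ then gives $nF-\rho=\lambda_1-\lambda_2$, where
\[
\lambda_1=(n-S_k)\,\Be(bu,b(1-u)),\qquad\lambda_2(ds)=(1-s)^k\rho(ds).
\]
For every integer $q\ge1$,
\[
m_q(\lambda_1)=\gamma_k\prod_{i=1}^{q-1}\frac{bu+i}{b+i},\qquad m_q(\lambda_2)=\gamma_k\prod_{i=1}^{q-1}\frac{i-\sigma}{c+k+i}.
\]
By the choice of $b$, the factor with $i=1$ equals $v_k$ in both products. So the first two moments agree. In both products the $i$th factor is at most $i/(1+c+k)$, and therefore
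\[
\Delta_q(nF,\rho)^q\le2\gamma\,(q-1)!\,(1+c+k)^{1-q}.
\]
Fix $\beta\in(\max(\sigma,1/2),1)$ and an even $q\ge4$ with $1-1/q>\beta$. The asymptotics of $\gamma_j$ give $n<L_{k+1}\le C(k+1)^\beta$. It follows that $\Delta_q(nF,\rho)\le C(k+1)^{-\beta}\le C/n$, and Theorem \ref{main} applies.
\end{proof}

For $\sigma>0$, the relation $(c+j+1)\gamma_{j+1}-(c+j)\gamma_j=\sigma\gamma_j$ gives $S_j=\{(c+j)\gamma_j-c\gamma\}/\sigma$, and $k=O(n^{1/\sigma})$. Each search in the following algorithm thus takes $O(\log n)$ steps of bisection.
\begin{enumerate}
\item[(1)] Fix $n\ge L_0$, find $k$, and compute $u$ and $b$.
\item[(2)] For $i=1,\dots,n$, independently generate $\omega_i\sim H$ and $U_i$ uniform on $(0,n)$.
\item[(3)] If $S_j\le U_i<S_{j+1}$ for some $j<k$, generate $p_i\sim\Be(1-\sigma,c+\sigma+j)$. Otherwise generate $p_i\sim\Be(bu,b(1-u))$.
\item[(4)] Return $B_n=\sum_{i=1}^np_i\delta_{\omega_i}$.
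\end{enumerate}

We now take $\sigma=0$ and turn to almost sure convergence. Let $E_1,E_2,\dots$ be i.i.d.\ standard exponential variables, independent of the i.i.d.\ locations $\omega_i\sim H$, and let $\Gamma_i=E_1+\dots+E_i$. The Ferguson \& Klass (1972) representation is $B=\sum_i\mu^{-1}(\Gamma_i)\delta_{\omega_i}$. Let $F_n$ be the distribution function of the weights in Theorem \ref{PC}. Al Labadi \& Zarepour (2014, Theorem 3) state that
\[
B_n'=\sum_{i=1}^nF_n^{-1}\big(1-\Gamma_i/\Gamma_{n+1}\big)\delta_{\omega_i}
\]
converges to $B$ almost surely. We replace their uniform order statistics by those of R\'enyi (1953). A similar ordering underlies the stick-breaking construction of Teh et al.\ (2007) for $c=1$.

\begin{theorem}\label{as}
For $n>\gamma$, define
\[
B_n=\sum_{i=1}^nF_n^{-1}\big(e^{-T_{i,n}}\big)\delta_{\omega_i},\qquad T_{i,n}=\sum_{j=1}^i\frac{E_j}{n-j+1}.
\]
Then $B_n$ has the law of the approximation in Theorem \ref{PC} and, almost surely,
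\[
\limsup_{n\to\infty}n\|B_n-B\|_1<\infty,\qquad\text{whereas}\qquad\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\;\|B_n'-B\|_\infty>0.
\]
\end{theorem}

\begin{proof}
By R\'enyi's representation, the $T_{i,n}$ are distributed as the order statistics of $n$ standard exponential variables. This identifies the law of $B_n$.

Put $\theta=c\gamma$, $a=\theta/n$ and $R_a(x)=\int_0^x(s/x)^a\{(1-s)^{c-a-1}-1\}s^{-1}ds$. Then
\[
F_n(x)=x^a\,\frac{1+aR_a(x)}{1+aR_a(1)},\qquad\mu(x)=\theta\{-\log x+R_0(1)-R_0(x)\}.
\]
For $0\le a\le c/2$ and $0<x\le1$, the integrand of $R_a(x)$ and its derivative in $a$ are bounded by a constant times the integrable function $(1+|\log s|+|\log(1-s)|)(1+(1-s)^{c/2-1})$. So $R_a(x)$ is bounded and $|R_a(x)-R_0(x)|\le Ca$. Taking logarithms, we obtain, for large $n$,
\begin{equation}\label{unif}
\sup_{0<x<1}|-n\log F_n(x)-\mu(x)|\le C/n.
\end{equation}
Let $g=\mu^{-1}$. The formula for $\mu$ gives $g(t)\le Ce^{-t/\theta}$, and $|g'|=g(1-g)^{1-c}/\theta$. Hence $|g'(t)|\le Ze^{-t/\theta}$ for all $t\ge\Gamma_1/2$, where $Z$ is a finite random variable. Since $j(n-j+1)\ge n$ for $1\le j\le n$,
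\[
0\le nT_{i,n}-\Gamma_i=\sum_{j=1}^i\frac{(j-1)E_j}{n-j+1}\le\frac{i^2\Gamma_i}n.
\]
Write $p_{i,n}=F_n^{-1}(e^{-T_{i,n}})$. By (\ref{unif}), for all large $n$ and all $i\le n$, we have $|\mu(p_{i,n})-\Gamma_i|\le(C+i^2\Gamma_i)/n$ and $\mu(p_{i,n})\ge\Gamma_i/2$. The mean value theorem now gives
\[
n\|B_n-B\|_1\le Z\sum_{i\ge1}(C+i^2\Gamma_i)e^{-\Gamma_i/(2\theta)}+\sum_{i\ge1}i\,g(\Gamma_i).
\]
Both series converge almost surely, because $\Gamma_i/i\to1$.

Finally, let $p_n'$ be the weight of $B_n'$ at $\omega_1$. By (\ref{unif}), almost surely,
\[
\mu(p_n')=-n\log(1-\Gamma_1/\Gamma_{n+1})+O(1/n)=\Gamma_1+\Gamma_1\frac{n-\Gamma_{n+1}}{\Gamma_{n+1}}+O(1/n).
\]
By the law of the iterated logarithm,
\[
\limsup_{n\to\infty}\sqrt{n/\log\log n}\;|p_n'-g(\Gamma_1)|=\sqrt2\,\Gamma_1|g'(\Gamma_1)|>0.
\]
Since $|p_n'-g(\Gamma_1)|\le2\|B_n'-B\|_\infty$, the last assertion follows.
\end{proof}

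\section{Comparison with Other Methods}

In this section, $B$ is the three-parameter beta process with $0<\sigma<1$. Put
\[
e_n=\int_0^1(\mu(y)-n)_+\,dy.
\]
As $y\to0$, $\mu(y)$ is asymptotic to a constant times $y^{-\sigma}$, so $e_n$ has exact order $n^{1-1/\sigma}$.

\begin{proposition}\label{others}
(a) Let $B_n$ be a discrete random measure whose weights form a point process with mean measure $\lambda\le\rho$ of total mass at most $n$. Then $d_U(B_n,B)\ge e_n$.

(b) If $B_n$ is any random measure supported on at most $n$ points, then $d_V(B_n,B)\ge e_n$.
\end{proposition}

\begin{proof}
In (a), $d_U(B_n,B)\ge EB(\R)-EB_n(\R)=\int_0^1\{\mu(y)-\lambda((y,1))\}dy\ge e_n$. In (b), under any coupling, $\|B-B_n\|_1$ is at least the sum of all but the $n$ largest weights of $B$. This sum is $\int_0^1(N(y)-n)_+dy$, where $N(y)$ counts the weights above $y$. Its mean is at least $e_n$ by Jensen's inequality.
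\end{proof}

Part (a) applies to every truncation that keeps at most $n$ atoms of $B$ on average, including the Ferguson \& Klass, stick-breaking and size-biased truncations. It also applies to the i.i.d.\ construction of Lee et al.\ (2023, equation (14) of the arXiv version), for which $nF\le\rho$. Part (b) shows that $d_U$ cannot be replaced by $d_V$ in Theorem \ref{mixture} when $\sigma>1/2$. Table 1 collects the rates.

\begin{table}[htbp]
\caption{Order of the error $d_U$ for approximations with $n$ atoms.}
\begin{center}
\begin{tabular}{lll}
\hline\hline
Method & Discount & Error\\
\hline
Any truncation & $0<\sigma<1$ & at least $n^{1-1/\sigma}$\\
I.i.d.\ weights with $nF\le\rho$ & $0<\sigma<1$ & at least $\max(n^{-1},n^{1-1/\sigma})$\\
Any i.i.d.\ scheme & $0\le\sigma<1$ & at least $n^{-1}$\\
Paisley \& Carin & $\sigma=0$ & exactly $n^{-1}$\\
New mixture (\ref{mix}) & $0\le\sigma<1$ & exactly $n^{-1}$\\
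\hline
\end{tabular}
\end{center}
\end{table}

For $\sigma>1/2$, the new i.i.d.\ approximation therefore converges faster than every truncation. At $\sigma=0.9$, for instance, the orders are $n^{-1}$ and, at best, $n^{-1/9}$. For $\sigma<1/2$, the Ferguson \& Klass truncation is faster than every i.i.d.\ scheme. These comparisons concern orders only, as we have not optimized the constant in Theorem \ref{main}.

\section{Conclusions}

We have shown that $1/n$ is the optimal rate at which $n$ i.i.d.\ atoms approximate the beta process on the real line in the distance $d_U$. The same is true for the three-parameter process and for every nonzero completely random measure $P_\rho$ satisfying (\ref{reg}). The Paisley--Carin weights attain this rate when $\sigma=0$, and a finite beta mixture attains it for every $\sigma<1$. For $\sigma=0$, the Paisley--Carin approximations can also be coupled so that the error is $O(1/n)$ almost surely.

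\appendix
\section{Coupling of Completely Random Measures}

We use the following theorem of Sakhanenko (1985); see also G\"otze \& Zaitsev (2008). Let $q>2$, and let $Y_1,\dots,Y_N$ be independent centered random variables with finite $q$th moments. They can be constructed on one probability space with independent centered Gaussian variables $Z_1,\dots,Z_N$ of the same variances, so that
\begin{equation}\label{sak}
E\max_{k\le N}\Big|\sum_{i\le k}(Y_i-Z_i)\Big|^q\le C_q\sum_{i\le N}E|Y_i|^q,
\end{equation}
where $C_q$ depends only on $q$. The next proposition is a variant of the small jump estimates of Dereich (2011) and Fournier (2011).

\begin{proposition}\label{coup}
For any two jump measures, $d_V(P_\lambda,P_{\lambda'})\le\Delta_1(\lambda,\lambda')$. If $\lambda$ and $\lambda'$ are $q$-matched, then, for all $t>0$,
\[
d_U(P_{t\lambda},P_{t\lambda'})\le Ct^{1/q}\Delta_q(\lambda,\lambda'),
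\]
where $C$ depends only on $q$.
\end{proposition}

\begin{proof}
Since $\Delta_q(t\lambda,t\lambda')=t^{1/q}\Delta_q(\lambda,\lambda')$, we may take $t=1$. Write $\lambda=\lambda_0+\lambda_1$ and $\lambda'=\lambda_0+\lambda_2$, where $\lambda_0=\lambda\wedge\lambda'$. Using the same draw from $P_{\lambda_0}$ on both sides, it suffices to couple $\xi\sim P_{\lambda_1}$ and $\xi'\sim P_{\lambda_2}$. Any coupling has $E\|\xi-\xi'\|_1\le m_1(\lambda_1)+m_1(\lambda_2)=\Delta_1(\lambda,\lambda')$. This proves the first claim and the case $q=1$.

Let $q\ge4$. Split $\R$ into $N$ consecutive intervals of $H$-measure $1/N$, and let $X_i$ and $X_i'$ be the masses that $\xi$ and $\xi'$ give to the $i$th interval. Each sequence is i.i.d., with $j$th cumulant $m_j(\lambda_1)/N$ or $m_j(\lambda_2)/N$ for $j\le q$. In particular, $X_i$ and $X_i'$ have the same mean and variance. By (\ref{sak}) and the gluing lemma, both centered sequences can be coupled with one Gaussian sequence. We then draw $\xi$ and $\xi'$ from their conditional laws given these masses. Since distribution functions are monotone,
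\[
\|\xi-\xi'\|_\infty\le\max_{k\le N}\Big|\sum_{i\le k}(X_i-X_i')\Big|+\max_{i\le N}X_i.
\]
Consequently,
\[
d_U(\xi,\xi')\le\big(C_qNE(X_1-EX_1)^q\big)^{1/q}+\big(C_qNE(X_1'-EX_1')^q\big)^{1/q}+\big(NEX_1^q\big)^{1/q}.
\]
Expressing moments through cumulants shows that $NE(X_1-EX_1)^q$ and $NEX_1^q$ tend to $m_q(\lambda_1)$ as $N\to\infty$, and likewise for $X_1'$ and $\lambda_2$. Since $m_q(\lambda_1)+m_q(\lambda_2)=\Delta_q(\lambda,\lambda')^q$, the result follows.
\end{proof}

\section{An Inequality for Compound Poisson Semigroups}

The last proposition shows that two compound Poisson semigroups that are close also have close second derivatives.

\begin{proposition}\label{bern}
Let $\Psi$ and $\Phi$ be the generators of two jump measures, each of total mass at most $K$. Let $\tau\ge1/K$ and $\epsilon=\sup_{0<t\le\tau}\|e^{t\Psi}-e^{t\Phi}\|_U$. Then
\[
\|\Psi^2e^{\tau\Psi}-\Phi^2e^{\tau\Phi}\|_U\le400\,K\epsilon/\tau.
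\]
\end{proposition}

\begin{proof}
Put $D=\Psi-\Phi$, $Q_u=e^{u\Psi}e^{u\Phi}$ and $Y(u)=\|DQ_u\|_U$. By (\ref{basic}), the function $Y$ is bounded and $\|DQ_u\|\le2\sqrt{K/u}$. Let $0<u\le\tau$ and $0<t\le u/2$. Multiplying Taylor's formula $e^{tD}-I=tD+\int_0^t(t-v)D^2e^{vD}dv$ by $Q_u$ gives
\[
tDQ_u=e^{u\Psi}e^{(u-t)\Phi}\big(e^{t\Psi}-e^{t\Phi}\big)-\int_0^t(t-v)\,(DQ_{u/4})^2\,e^{(u/2+v)\Psi}e^{(u/2-v)\Phi}\,dv.
\]
All the exponentials here are probability measures, and $\|(DQ_{u/4})^2\|_U\le4\sqrt{K/u}\;Y(u/4)$. Therefore
\[
tY(u)\le\epsilon+2t^2\sqrt{K/u}\;Y(u/4).
\]
Choose $t=u/(16\sqrt{K\tau})$, which is at most $u/2$. We obtain
\[
uY(u)\le16\epsilon\sqrt{K\tau}+\frac12\cdot\frac u4\,Y(u/4),\qquad0<u\le\tau.
\]
The supremum of $uY(u)$ over $(0,\tau]$ is finite, so it is at most $32\epsilon\sqrt{K\tau}$. In particular, $Y(\tau/4)\le128\epsilon\sqrt{K/\tau}$.

Now let $P=e^{\tau\Psi/4}$ and $P'=e^{\tau\Phi/4}$. The identity
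\[
\Psi P^2-\Phi P'^2=(\Psi P+\Phi P')(P-P')+DQ_{\tau/4}
\]
and (\ref{basic}) give $\|\Psi P^2-\Phi P'^2\|_U\le(4+128)\epsilon\sqrt{K/\tau}$. Finally,
\[
\Psi^2e^{\tau\Psi}-\Phi^2e^{\tau\Phi}=(\Psi P^2-\Phi P'^2)(\Psi P^2+\Phi P'^2),
\]
and $\|\Psi P^2+\Phi P'^2\|\le2\sqrt{2K/\tau}$ by (\ref{basic}). Since $264\sqrt2<400$, the proof is complete.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Al Labadi, L. \& Zarepour, M. (2014). On approximations of the beta process in latent feature models. arXiv:1411.3434.
\item Arbel, J. \& Pr\"unster, I. (2017). A moment-matching Ferguson \& Klass algorithm. \emph{Stat. Comput.} 27, 3--17.
\item Asmussen, S. \& Rosi\'nski, J. (2001). Approximations of small jumps of L\'evy processes with a view towards simulation. \emph{J. Appl. Probab.} 38, 482--493.
\item Barbour, A. D. (1988). Stein's method and Poisson process convergence. \emph{J. Appl. Probab.} 25A, 175--184.
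\item Broderick, T., Jordan, M. I. \& Pitman, J. (2012). Beta processes, stick-breaking and power laws. \emph{Bayesian Anal.} 7, 439--476.
\item Campbell, T., Huggins, J. H., How, J. P. \& Broderick, T. (2019). Truncated random measures. \emph{Bernoulli} 25, 1256--1288.
\item Dereich, S. (2011). Multilevel Monte Carlo algorithms for L\'evy-driven SDEs with Gaussian correction. \emph{Ann. Appl. Probab.} 21, 283--311.
\item DeVore, R. A. \& Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\item Ferguson, T. S. \& Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. \emph{Ann. Math. Statist.} 43, 1634--1643.
\item Fournier, N. (2011). Simulation and approximation of L\'evy-driven stochastic differential equations. \emph{ESAIM Probab. Stat.} 15, 233--248.
\item G\"otze, F. \& Zaitsev, A. Yu. (2008). Bounds for the rate of strong approximation in the multidimensional invariance principle. \emph{Teor. Veroyatn. Primen.} 53.
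\item Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18, 1259--1294.
\item Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10, 1181--1197.
\item Lee, J., James, L. F. \& Choi, S. (2016). Finite-dimensional BFRY priors and variational Bayesian inference for power law models. \emph{NIPS}.
\item Lee, J., Miscouridou, X. \& Caron, F. (2023). A unified construction for series representations and finite approximations of completely random measures. \emph{Bernoulli} 29. arXiv:1905.10733.
\item Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. \& Broderick, T. (2024). Independent finite approximations for Bayesian nonparametric inference. \emph{Bayesian Anal.} 19. arXiv:2009.10780.
\item Paisley, J. \& Carin, L. (2009). Nonparametric factor analysis with beta process priors. \emph{ICML}.
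\item Paisley, J. \& Jordan, M. I. (2016). A constructive definition of the beta process. arXiv:1604.00685.
\item R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.} 4, 191--231.
\item Sakhanenko, A. I. (1985). Estimates in an invariance principle. \emph{Trudy Inst. Mat. (Novosibirsk)} 5, 27--44.
\item Tankov, P. (2010). High order weak approximation schemes for L\'evy-driven SDEs. arXiv:1012.5806.
\item Teh, Y. W. \& G\"or\"ur, D. (2009). Indian buffet processes with power-law behavior. \emph{NIPS}.
\item Teh, Y. W., G\"or\"ur, D. \& Ghahramani, Z. (2007). Stick-breaking construction for the Indian buffet process. \emph{AISTATS}.
\item Thibaux, R. \& Jordan, M. I. (2007). Hierarchical beta processes and the Indian buffet process. \emph{AISTATS}.
\item Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.
\end{list}

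\end{document}
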